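# Conditional Lower Bounds for the Maximum Overlap and the Volume of Convex Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast one can maximize the overlap of two convex polytopes under translation, or compute the volume of one polytope, when the input consists of $n$ halfspaces in $\mathbb{R}^d$ and $d$ is a constant. The standard methods construct a polytope with up to $\Theta(n^{\lfloor d/2\rfloor})$ faces. We give two reductions that limit what other methods can gain.

First, for $d\ge5$, solving either problem with additive error $n^{-O(1)}$ takes $n^{\lfloor (d+1)/3\rfloor-o(1)}$ time, unless polynomial-size CNF formulas of unbounded width, and Max-$h$-SAT for all $h$, can be solved in randomized $O(c^\nu)$ time on $\nu$ variables for a single $c<2$. Under this assumption the optimal exponent in $\mathbb{R}^5$ is exactly 2.

Second, computing the exact volume or the exact maximum overlap on a real RAM is, up to a logarithmic factor, at least as hard as affine degeneracy testing in dimension $\lfloor d/2\rfloor-1$. This holds for algorithms whose output is computed using $O(1)$ root extractions, not counting roots that serve only in comparisons. If the classical exponent for degeneracy testing is optimal, then triangulating the polytope is optimal among such volume algorithms up to a factor $n^{1+o(1)}$.

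We also show, without assumptions, that the exact answer can be a fraction of $\Theta(n^{\lfloor d/2\rfloor}\log n)$ bits when the input coefficients have $O(\log n)$ bits.

## 1 Introduction

The *overlap* of two shapes is the volume of their intersection, and maximizing it over translations is a basic task in shape matching. For convex shapes in $\mathbb{R}^d$, the $d$th root of the overlap is concave on its support, so there are no false local optima. The cost lies in evaluating the overlap, because an intersection of $n$ halfspaces can have $\Theta(n^{\lfloor d/2\rfloor})$ faces. The answer, however, consists of a few numbers, and nothing obliges an algorithm to list these faces. This paper studies how much can be gained by not listing them. Throughout, $d$ is fixed.

For convex polygons, de Berg et al. [6] gave an $O(n\log n)$-time algorithm, and Chan and Hair [9] recently reached linear expected time. Ahn, Brass, and Shin [1] obtained a polynomial bound in higher dimensions, with an exponent quadratic in $d$. Ahn, Cheng, and Reinbacher [2] reduced the time to $O(n^{\lfloor d/2\rfloor+1}\log^d n)$ with high probability, allowing an arbitrarily small additive error. They compared this bound with the complexity of a polytope and asked whether the gap can be closed. That complexity is a benchmark and not a lower bound. The same is true for the volume of a single polytope, which can be found in $O(n^{\lfloor d/2\rfloor})$ time for $d\ge4$ by constructing and triangulating it [10].

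The lower bounds known to us concern neighboring questions. Volume computation is #P-hard when $d$ is part of the input [12]. Knauer, König, and Werner [19] proved that norm maximization over a polytope is W[1]-hard with respect to $d$. The closest result is due to Erickson [14]: deciding whether a convex hull is simplicial requires $\Omega(n^{\lceil d/2\rceil-1})$ sidedness queries. His model excludes general arithmetic, which a volume algorithm needs.

The choice of a hardness assumption requires care. In 2026, refutations were announced for the 3SUM hypothesis [4], the hyperclique hypothesis [3, 17], and the exponential time hypotheses for formulas of bounded width (see [22, 26]). We use none of these. Our results are reductions, and to our knowledge the algorithms that they would produce are still out of reach.

Our first result (Theorem 1) concerns inputs with $O(\log n)$-bit coefficients and additive error $n^{-O(1)}$. Let $d\ge5$ and $k=\lfloor(d+1)/3\rfloor$. Suppose that the volume, the maximum overlap, or just a near-optimal translation can be found in $O(n^\kappa)$ time, where $\kappa\ge1$. Then each of the following problems on $\nu$ variables can be solved in randomized time $2^{(\kappa/k)\nu+o(\nu)}$:

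- satisfiability of polynomial-size CNF formulas of unbounded width;
- Max-$h$-SAT, for every fixed $h$;
- satisfiability of formulas of size $O(\nu^{2-\beta})$ over all binary gates, for every fixed $\beta>0$.

So $\kappa\ge k$ unless all these problems have exponential speedups with one common base. In $\mathbb{R}^5$ this matches the upper bound on the exponent.

Our second result (Theorem 3) raises the slope from $d/3$ to $d/2$ for exact algorithms. *Affine degeneracy testing* in $\mathbb{R}^m$ asks whether some $m+1$ of $n$ given points lie on a hyperplane. It takes $O(n^m)$ time [13], it requires $\Omega(n^m)$ sidedness queries [15], and we know of no smaller exponent for real inputs. We turn an exact $O(n^\kappa)$-time real-RAM algorithm for the volume or the maximum overlap in $\mathbb{R}^{2m+2}$ into a randomized $O(n^\kappa\log n)$-time degeneracy test in $\mathbb{R}^m$. One more dimension suffices if the algorithm reports only an optimal translation. The algorithm must be *root-bounded*, as defined in Section 2. This includes every algorithm that uses only $+,-,\times,/$ and comparisons. If degeneracy testing needs $n^{m-O(1)}$ time, with the $O(1)$ independent of $m$, then such algorithms need $n^{d/2-O(1)}$ time. This is within an additive constant of the exponent in [2].

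The same construction shows that the exact answer can have $\Theta(n^{\lfloor d/2\rfloor}\log n)$ bits (Theorem 2). This is a fixed-dimensional counterpart of an example of Lawrence [20].

## 2 Preliminaries

Input polytopes are bounded and full-dimensional, and they are given by $n$ halfspaces in total, possibly redundant. We consider three problems.

- VOLUME: given $P$, return $\mathrm{vol}(P)$.
- VALUE: given $P_1$ and $P_2$, return $\max_\alpha \mathrm{vol}((P_1+\alpha)\cap P_2)$.
- TRANSLATION: given $P_1$ and $P_2$, return a vector $\alpha$ that attains this maximum.

VOLUME is the special case $P_1=P_2$ of VALUE, so VALUE needs no separate treatment. Algorithms may be randomized. They must finish within the stated time and be correct with probability at least $2/3$.

A rational number is *short* if its numerator and denominator have $O(\log n)$ bits. A problem is *approximable in $O(n^\kappa)$ time* if, for every constant $c$, a word-RAM algorithm solves it in this time with additive error $n^{-c}$ on inputs with $c\log n$-bit numerators and denominators. For TRANSLATION, the error is measured in the overlap attained.

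For $d\ge4$, all three problems are approximable in $n^{\lfloor d/2\rfloor}\log^{O(1)}n$ time by standard methods. One evaluates volumes by triangulation, and applies the ellipsoid method with a weak membership oracle [18] to the region under the graph of the $d$th root of the overlap.

Our *real RAM* can perform $+,-,\times,/$ and comparisons, draw uniform random reals from $[0,1]$, and use finitely many real constants. It has the usual integer registers, but no floor function on reals. It also has a *root operation*, which returns a specified real root of a nonzero univariate polynomial of bounded degree. By elimination, this suffices to solve polynomial systems of constant size in $O(1)$ time, as assumed in [2].

The *trace* of an output number is the straight-line program that produced it from the inputs, the constants, and the random reals. The trace contains only the operations whose results flow into that number, and no comparisons. An algorithm is *root-bounded* if the trace of every output number contains $O(1)$ root operations. Thus an algorithm may use roots freely to locate the polynomial piece of the overlap function that contains the optimum, and then use $O(1)$ roots to maximize that piece.

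Both reductions use the same planar construction. For a point $(u,q)\in\mathbb{R}^2$, write $e=q-u^2$. Let $R$ be a positive integer and let $S$ be a nonempty set of integers in $(-R,R)$. For $s\in S$, define
$$h_s^{\pm}(u,q)=e+(u-s)\left(u-s\pm\tfrac14\right).$$
For consecutive elements $s<s'$ of $S\cup\{-R,R\}$, define the *guard*
$$c_{s,s'}(u,q)=e+(u-s)(u-s')+\tfrac1{16}.$$
The terms $u^2$ cancel, so all these functions are affine in $(u,q)$, and $q$ has coefficient 1 in each. Note that $h_s^+-h_s^-=(u-s)/2$.

**Lemma 1** *Let $(u,q)$ be a point with $|u|\le R$.*

(i) *If all guards are nonnegative, and $h_s^+<1/16$ or $h_s^-<1/16$, then $|u-s|<1/2$.*

(ii) *Let $y$ be an integer with $|y|<R$, and suppose that $|u-y|$ and $|e|$ are at most $1/(100R)$. If $y\notin S$, some guard is negative. If $y\in S$, all guards are positive and $h_s^\pm>1/2$ for all $s\ne y$.*

Proof. For (i), the guard with $s_1\le u\le s_2$ gives $e\ge-1/16$. If $|u-s|\ge1/2$, then $(u-s)(u-s\pm\frac14)\ge1/8$, so $h_s^\pm\ge1/16$.

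Consider (ii). If $y\notin S$, the guard with $s<y<s'$ is at most $0.01-0.99^2+1/16<0$. Suppose that $y\in S$. The product $(u-s)(u-s')$ in a guard is negative only if $s<u<s'$. In that case one factor has absolute value at most $1/(100R)$ and the other at most $2R$. So every guard is at least $1/16-0.03>0$. For $s\ne y$, we have $h_s^\pm\ge-0.01+0.99\cdot0.74>1/2$. ◻

## 3 Overview

A volume is a global quantity, so we first make it detect individual vertices. Select $d$ families among the inequalities of a polytope. For each subset $J$ of the families, tighten the inequalities in $J$ by a small amount $\delta$. The alternating sum of the $2^d$ resulting volumes measures the points that are nearly tight for every family. In our constructions, these points form small parallelepipeds at the vertices that use one inequality from each family. Such a vertex contributes $\delta^d$ divided by the determinant of its normals. This is a geometric form of the familiar formula for the mixed coefficients of the volume polynomial of a simple polytope [25].

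In Section 4, these vertices represent the assignments of a formula, and further halfspaces cut off the assignments that violate a constraint. An assignment is stored in $k$ integers, and a constraint is a condition on one linear form in them. To express the condition by halfspaces, the square of that form must be a linear function of the coordinates. Linearizing all squares costs $\Theta(k^2)$ dimensions. We avoid this cost by regarding the $k$ integers as values of a polynomial $y$ of degree less than $k$, and using only the forms $y(t)$. These forms suffice to read any small set of variables. Their squares are values of the single polynomial $y^2$, so $k+(2k-1)$ dimensions are enough.

In Section 5 we spend only two dimensions on each choice among $n$ objects. We use a slightly perturbed product of $k$ polygons, in the spirit of deformed products [5]. Its alternating sum adds up the reciprocals of $n^k$ determinants. We would like these to be the determinants of a degeneracy instance, but convexity keeps all of them positive. We therefore run the given algorithm on a random legal input, record its trace, and evaluate the trace on numbers that do not describe such a polytope. The trace still computes the same rational function, and the poles of this function reveal the degenerate tuples.

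## 4 Approximate algorithms

Fix $k\ge2$. An instance of INTERPOLATION consists of a set $T\supseteq\{0,\dots,2k-2\}$ of nonnegative integers, called *nodes*, and a nonempty set $S_t$ of integers for each $t\in T$. Its size is $n=\sum_t|S_t|$, and all its numbers are bounded by $n^{O(1)}$. A *solution* is a polynomial $y$ of degree less than $k$ such that $y(t)\in S_t$ for all $t\in T$. For $k=2$ this is a colored version of detecting arithmetic progressions, which Fischer [16] has used as a source of geometric lower bounds.

We need two facts about polynomials. Let $M\ge2k-2$ and $G=2kM^{2k}$. By Lagrange interpolation, a polynomial $p$ of degree at most $j\le2k-2$ satisfies
$$|p(t)|\le G\max_{i\in\{0,\dots,j\}}|p(i)|\qquad\text{for all }t\in[0,M].\tag{1}$$
Next, suppose that $y$ has degree less than $k$ and $y(0),\dots,y(k-1)$ are integers. Then $y$ is an integer combination of the polynomials $\binom ti$ with $i<k$. So $y$ maps integers to integers, and $(k-1)!\,y$ has integer coefficients.

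### 4.1 From constraints to polynomials

We pack variables by Chinese remaindering, a device also used in hardness proofs for low-dimensional inner product problems [11].

**Lemma 2** *Consider $m\ge1$ constraints on $N$ variables with values in $\{0,\dots,\mu-1\}$, each constraint involving at most $\omega\ge1$ variables. Assume that $\mu\ge N^2$ and that $\mu$ exceeds a constant depending on $k$. Satisfiability of the system reduces to an instance of* INTERPOLATION *of size $O(m(2\mu)^{N/k+2k\omega+1})$. The construction takes this many constraint evaluations, with polylogarithmic overhead for each.*

Proof. Give each variable $v$ its own prime $p_v\in[\mu,2\mu]$. There are enough primes because $N\le\sqrt\mu$. Divide the variables into groups $0,\dots,k-1$ of size at most $\lceil N/k\rceil$, and let $i(v)$ be the group of $v$. Put $U=(2\mu)^{\lceil N/k\rceil}$ and $S_i=\{0,\dots,U-1\}$ for $i<k$.

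A polynomial $y$ with $y(i)\in S_i$ for $i<k$ encodes an assignment: the value of $v$ is $y(i(v))\bmod p_v$, where residues of $\mu$ or more are read as 0. By the Chinese remainder theorem, every assignment is encoded by some $y$.

Let $M=2k+(2\mu)^\omega$. For each constraint, choose an integer $t\in[2k-1,M]$ such that $t\equiv i(v)\pmod{p_v}$ for all its variables $v$. Since $(k-1)!\,y$ has integer coefficients and $p_v>k$, we have $y(t)\equiv y(i(v))\pmod{p_v}$. Thus $y(t)$ determines whether the constraint holds. Also, $|y(t)|\le GU$ by (1).

For each chosen node $t$, and for $t=k,\dots,2k-2$, let $S_t$ consist of the integers in $[-GU,GU]$ whose residues satisfy all constraints assigned to $t$. If some $S_t$ is empty, the system is unsatisfiable. Otherwise, the solutions are exactly the polynomials that encode satisfying assignments. The size is $O(mGU)$, which is within the claimed bound. It is at least $|S_k|>GU$, so all numbers are polynomially bounded. ◻

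### 4.2 From polynomials to convex functions

Take an instance of INTERPOLATION. Let $M=\max T$, and let $A\ge1$ be an integer that bounds the absolute values of all elements of the sets $S_t$. Define
$$r=3k-1,\qquad W=A^2+1,\qquad R=GW+2,\qquad \delta=\frac1{500G^2R}.$$

We identify $\mathbb{R}^r$ with the space of pairs $(x,q)$ of real polynomials with $\deg x\le k-1$ and $\deg q\le2k-2$. The coordinates are the *height* $Z=q(0)$ and the vector
$$w=\big(x(0),\dots,x(k-1),\;q(1)-q(0),\dots,q(2k-2)-q(0)\big).$$
We restrict $w$ to the cube $C=[-W,W]^{r-1}$. By (1), we then have $|x(t)|\le R-2$ at every node.

For each node $t$, evaluate the functions of Section 2 for $S_t$ at the point $(x(t),q(t))$. This gives affine functions on $\mathbb{R}^r$, which we arrange in families.

- Family 0 contains the guards of all nodes.
- Each node $t<k$ contributes two families, $\{h_s^+:s\in S_t\}$ and $\{h_s^-:s\in S_t\}$.
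- Each node $t$ with $k\le t\le2k-2$ contributes the family $\{h_s^+:s\in S_t\}$.

Number the families of the last two kinds from 1 to $r$. The height has coefficient 1 in every function. So the minimum of family $j$ equals $Z-g_j(w)$, where $g_j$ is a maximum of $O(n)$ affine functions with short coefficients. For a real number $z$, define
$$E(z)=\{\,w\in C:\ g_r(w)+z>g_0(w),\ \ 0<g_r(w)+z-g_j(w)\le\delta\ \text{ for }1\le j<r\,\}.$$

**Lemma 3** *Let $|z|\le\delta$. If the instance has no solution, then $E(z)$ is empty. If it has a solution, then $\mathrm{vol}(E(z))\ge\delta^{r-1}$.*

Proof. We start with an estimate used in both directions. Let $y$ be a polynomial of degree less than $k$ with $y(t)\in S_t$ for $t\le2k-2$. For $1\le j\le r$, let $\ell_j$ be the member of family $j$ with index $s=y(t)$, where $t$ is the node of that family. Write $e=q-x^2$. We claim that if $|\ell_j|\le\delta$ for all $j$, then
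$$|x(t)-y(t)|\le\frac1{100R}\quad\text{and}\quad|e(t)|\le\frac1{100R}\qquad\text{for all }t\in T.\tag{2}$$

Indeed, subtracting the two functions of a node $i<k$ gives $|x(i)-y(i)|\le4\delta$. By (1), $|x(t)-y(t)|\le4G\delta$ at all nodes. For $t\le2k-2$, the bound on $h^+_{y(t)}$ now gives $|e(t)|\le5G\delta$. The polynomial $e$ has degree at most $2k-2$, so (1) gives $|e(t)|\le5G^2\delta$ at all nodes. This proves (2).

Suppose that $w\in E(z)$, and set $Z=g_r(w)+z$. At $(w,Z)$, all guards are positive, and the minimum of every other family lies in $[-\delta,\delta]$. By Lemma 1(i), the minimizing members of the two families of a node $i<k$ have the same index $s_i$. Let $y$ be the polynomial of degree less than $k$ with $y(i)=s_i$. It takes integer values at the nodes, and $|x(t)-y(t)|\le4G\delta$ as above.

For $k\le t\le2k-2$, the minimizing index at node $t$ is within $1/2$ of $x(t)$ by Lemma 1(i), so it equals $y(t)$. Hence (2) applies. All guards are positive, so Lemma 1(ii) gives $y(t)\in S_t$ for every $t\in T$. Thus $y$ is a solution.

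Conversely, let $y$ be a solution. The affine map $(w,Z)\mapsto(\ell_1,\dots,\ell_r)$ has determinant $\pm2^{-k}$. To see this, pass to the coordinates $x(0),\dots,x(k-1),q(0),\dots,q(2k-2)$, and replace each $h^-$ by $h^+-h^-$. The map becomes triangular, with $k$ diagonal entries $1/2$ and $2k-1$ diagonal entries 1.

Since $Z$ has coefficient 1 in each $\ell_j$, the map $w\mapsto(\ell_j-\ell_r)_{j<r}$ also has determinant $\pm2^{-k}$. The preimage of $(-z,\delta-z]^{r-1}$ therefore has volume $2^k\delta^{r-1}$. We show that it lies in $E(z)$.

Take $w$ in the preimage and choose $Z$ so that $\ell_r=z$. Then $0<\ell_j\le\delta$ for $j<r$, so (2) holds. As $|y(t)|\le A$, it follows that $|x(i)|\le W$ and $|q(i)-q(0)|\le W$, so $w\in C$. By Lemma 1(ii), the guards are positive and each $\ell_j$ is the minimum of its family. Hence $Z=g_r(w)+z$ and $w\in E(z)$. ◻

### 4.3 Measuring with translations

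Suppose that we lift one polytope relative to another. The overlap decreases at the bottom at a rate equal to the measure of the region where the first floor is the higher one. We determine this rate by balancing it against a known gain at the top.

**Lemma 4** *Suppose that* VOLUME *or* TRANSLATION *in $\mathbb{R}^d$ is approximable in $O(n^\kappa)$ time, where $\kappa\ge1$. Let $f_1$ and $f_2$ be maxima of $O(n)$ affine functions with short coefficients on $I=[0,1]^{d-1}$, and let*
$$\psi(z)=\mathrm{vol}\{w\in I:f_1(w)+z>f_2(w)\}.$$
*Given a short $\lambda\in(0,1]$, we can find in $O(n^\kappa\log^2n)$ time, with probability at least $1-1/n$, a number $\sigma$ such that $\psi(-\lambda)-3\lambda\le\sigma\le\psi(\lambda)+3\lambda$.*

Proof. After dividing $f_1$, $f_2$, and $\lambda$ by a short integer, we may assume that $|f_1|,|f_2|\le1$ on $I$. The function $\psi$ is nondecreasing. It is the derivative almost everywhere of the Lipschitz function $\Phi(z)=\int_I\max(f_1+z,f_2)$.

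Suppose that we can approximate VOLUME. For $|z|\le1$, the number $3-\Phi(z)$ is the volume of the polytope $\{(w,Z):w\in I,\ \max(f_1+z,f_2)\le Z\le3\}$. Compute $\Phi(\lambda)$ and $\Phi(-\lambda)$ with error $\lambda^2$, and return their difference divided by $2\lambda$.

Suppose that we can approximate TRANSLATION. Let $L\ge1$ be a short Lipschitz constant of $f_1$ for the maximum norm, and let $H=L+11$. For a trial value $\sigma\in[0,1]$, define
$$P_1=\{(w,Z):w\in I,\ f_1(w)\le Z\le H\},$$
$$P_2=\{(w,Z):w\in I,\ f_2(w)\le Z\le H+\sigma-w_1\}.$$
Translate $P_1$ by $(v,z)$. Over a point $w\in I\cap(I+v)$, the length of the intersection is the positive part of
$$\ell_{v,z}(w)=H+\min(z,\sigma-w_1)-\max(f_1(w-v)+z,\,f_2(w)).$$
Let $V(z)=\int_I\ell_{0,z}$. The zero translation has overlap at least $H-2$, while a translation with $|z|>5$ has overlap less than $H-3$.

If $|z|\le5$, then $\ell_{0,z}\ge L$ on $I$, so $V(z)$ is the overlap at $(0,z)$. Adding a horizontal shift $v$ with $\|v\|_\infty\le1$ lengthens each fiber by at most $L\|v\|_\infty$. It also removes the fibers over a set of volume at least $\|v\|_\infty$, each of length at least $L$. Larger shifts give overlap zero. So the overlap at $(v,z)$ is at most $V(z)$.

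Run the algorithm with error $\lambda^2/2$, and let $(v,z)$ be its answer. By the above, $|z|\le5$ and
$$V(z)\ge\max(V(-\lambda),V(\lambda))-\lambda^2/2.\tag{3}$$
For almost all $\zeta$, we have $V'(\zeta)=\mathrm{vol}\{w\in I:w_1<\sigma-\zeta\}-\psi(\zeta)$. If $\psi(-\lambda)>\sigma+2\lambda$, then $V'<-\lambda$ to the right of $-\lambda$, and (3) forces $z<0$. If $\psi(\lambda)<\sigma-2\lambda$, then $V'>\lambda$ to the left of $\lambda$, and (3) forces $z>0$.

Thus an answer with $z\ge0$ certifies $\sigma\ge\psi(-\lambda)-2\lambda$, and an answer with $z<0$ certifies $\sigma\le\psi(\lambda)+2\lambda$. The first inequality holds at $\sigma=1$ and the second at $\sigma=0$. Bisect until the interval has length at most $\lambda$, and return an endpoint.

In both cases, we repeat each call $O(\log n)$ times and take the median value or the majority sign. ◻

**Lemma 5** *Let $d\ge3k-1$. Under the assumption of Lemma 4,* INTERPOLATION *can be solved in $O(n^\kappa\log^2n)$ time.*

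Proof. For $J\subseteq\{1,\dots,r-1\}$, let $f_J$ be the maximum of $g_0$, the functions $g_j+\delta$ with $j\in J$, and the functions $g_j$ with $j\notin J$ and $1\le j<r$. Let $\psi_J(z)$ be the fraction of $C$ on which $g_r+z>f_J$. By inclusion–exclusion,
$$\sum_J(-1)^{|J|}\psi_J(z)=\frac{\mathrm{vol}(E(z))}{\mathrm{vol}(C)}.\tag{4}$$
For $|z|\le\delta$, Lemma 3 shows that this sum is zero if there is no solution, and at least $\theta=(\delta/2W)^{r-1}$ otherwise.

Let $N_0=\lceil100\cdot2^r/\theta\rceil$ and $\lambda=\delta/(3N_0)$. Draw $z$ uniformly from $\{0,3\lambda,\dots,3(N_0-1)\lambda\}$. The possible intervals $[z-\lambda,z+\lambda]$ are disjoint, and each $\psi_J$ is monotone with values in $[0,1]$. So the expectation of $\sum_J(\psi_J(z+\lambda)-\psi_J(z-\lambda))$ is at most $\theta/100$. With probability at least $0.9$, this sum is at most $\theta/10$.

Rescale $C$ to a unit cube and add $d-r$ unused coordinates. Apply Lemma 4 to $g_r+z$ and $f_J$ for each $J$. This estimates (4) with error at most $\theta/10+3\cdot2^r\lambda<\theta/2$, which decides the instance. ◻

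**Theorem 1** *Let $d\ge5$, $k=\lfloor(d+1)/3\rfloor$, and $\kappa\ge1$. Suppose that* VOLUME, VALUE, *or* TRANSLATION *in $\mathbb{R}^d$ is approximable in $O(n^\kappa)$ time. Then the following problems on $\nu$ Boolean variables have randomized algorithms with running time $2^{(\kappa/k)\nu+o(\nu)}$:*

(a) *satisfiability of CNF formulas with $\nu^{O(1)}$ clauses of any width;*

(b) *Max-$h$-SAT, for every fixed $h$;*

(c) *satisfiability of formulas of size $O(\nu^{2-\beta})$ over all binary gates, for every fixed $\beta\in(0,1)$.*

Proof. Call a system *local* if it has $\nu^{O(1)}$ constraints, each testable in polynomial time and involving $\nu^{1-\Omega(1)}$ variables. Given a local system, pack $\lceil2\log_2\nu\rceil$ Boolean variables into each variable of Lemma 2. The resulting instance has size $2^{\nu/k+o(\nu)}$, and Lemma 5 solves it within the claimed time. It remains to express each problem as a disjunction of $2^{o(\nu)}$ local systems. Repetition then controls the error probability.

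For (a), use Schuler's width reduction [24]. While some clause has more than $\lceil\sqrt\nu\rceil$ literals, branch in two ways. Either shorten the clause to its first $\lceil\sqrt\nu\rceil$ literals, or set all those literals to false. A path in the branching tree has $\nu^{O(1)}$ steps, at most $\sqrt\nu$ of them of the second kind. So there are $2^{O(\sqrt\nu\log\nu)}$ leaves, and each is a local system.

For (b), divide the variables evenly into $\lceil\nu^{1/(2h)}\rceil$ blocks. Classify the $O(\nu^h)$ clauses by the set of blocks that they meet. There are $O(\sqrt\nu)$ classes. Enumerate the number of satisfied clauses in each class. This gives $2^{O(\sqrt\nu\log\nu)}$ systems whose constraints involve $O(\nu^{1-1/(2h)})$ variables each.

For (c), cut the formula tree into $O(\nu^{1-\beta/2})$ connected pieces of size $O(\nu^{1-\beta/2})$. Enumerate the values at the roots of the pieces, with the output fixed to true. Each piece becomes one constraint. ◻

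**Remark.** For $d=5$ we have $k=2=\lfloor d/2\rfloor$. So the exponent 2 from Section 2 is optimal for all three problems, unless (a), (b), and (c) can all be solved in $O(c^\nu)$ time for one constant $c<2$.

## 5 Exact algorithms

In this section we work in $\mathbb{R}^{2k}$, and we write $[n]=\{1,\dots,n\}$. Let $X$ be an array that holds a $2\times2k$ matrix $X_{i,s}$ for each $i\in[k]$ and $s\in[n]$. For $a\in[n]^k$, let $X_a$ be the square matrix obtained by stacking $X_{1,a_1},\dots,X_{k,a_k}$. Define the rational function
$$\mathcal{S}_n(X)=\sum_{a\in[n]^k}\frac1{\det X_a}.$$

We first express $\mathcal{S}_n$ through volumes on a small box of arrays. We then evaluate it outside this box, and finally use it to find a vanishing determinant.

### 5.1 A sum of reciprocal determinants

Use the coordinates $p=(u_1,q_1,\dots,u_k,q_k)$. In each plane $(u_i,q_i)$, take the functions of Section 2 with $S=[n]$ and $R=n+1$. Let the rows of $X^\circ_{i,s}$ be the gradients of $h_s^+(u_i,q_i)$ and $h_s^-(u_i,q_i)$. The matrix $X_a^\circ$ is block diagonal, with blocks
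$$\begin{pmatrix}-2a_i+\frac14&1\\-2a_i-\frac14&1\end{pmatrix}.$$
So its determinant is $2^{-k}$, and its inverse has entries $O(n)$.

Let $\delta=c/n^3$ and $\eta=\delta/(8kn^2)$, where $c>0$ is a sufficiently small rational depending on $k$. Call $X$ *legal* if each of its entries differs from that of $X^\circ$ by at most $\eta$.

Given a legal $X$, replace the gradients of the functions $h_s^\pm(u_i,q_i)$ by the rows of $X_{i,s}$, keeping their constant terms. Call the results $\tilde h_{i,s}^\pm$. They form $2k$ families, one for each $i$ and each sign. Let $\Omega$ be the box given by $|u_i|\le R$ and $|q_i|\le R^2$. On $\Omega$, the replacement changes each function by at most $\delta$.

For a set $J$ of families, let $K_J$ consist of the points of $\Omega$ where all guards and all $\tilde h_{i,s}^\pm$ are nonnegative, and all members of the families in $J$ are at least $\delta$. This polytope has $O(n)$ bounding halfspaces. The point with $(u_i,q_i)=(0,R^2-1)$ for all $i$ lies in its interior.

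**Lemma 6** *For every legal $X$, we have $\sum_J(-1)^{|J|}\,\mathrm{vol}(K_J)=\delta^{2k}\,\mathcal{S}_n(X)$.*

Proof. The left side is the volume of the set $E$ of points of $K_\emptyset$ at which every family has a member less than $\delta$. For $a\in[n]^k$, define
$$\Pi_a=\{\,p\in\mathbb{R}^{2k}:0\le\tilde h^\pm_{i,a_i}(p)<\delta\text{ for all $i$ and both signs}\,\}.$$
Let $p\in E$. If $\tilde h_{i,s}^\pm(p)<\delta$, then $h_s^\pm(u_i,q_i)<2\delta$, so $|u_i-s|<1/2$ by Lemma 1(i). The two families for $i$ therefore use the same index, and $p$ lies in some $\Pi_a$.

Conversely, fix $a$. Since $n\eta$ is small, $X_a$ has positive determinant and its inverse has entries $O(n)$. Let $p_a=(a_1,a_1^2,\dots,a_k,a_k^2)$. For $p\in\Pi_a$, the entries of $X_a(p-p_a)$ have absolute value at most $2\delta$, so $\|p-p_a\|=O(n\delta)$. Hence $p\in\Omega$, and both $|u_i-a_i|$ and $|q_i-u_i^2|$ are $O(c/n)$. For small $c$, Lemma 1(ii) shows that all the other inequalities of $K_\emptyset$ hold at $p$.

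Thus $E$ is the disjoint union of the parallelepipeds $\Pi_a$, and $\mathrm{vol}(\Pi_a)=\delta^{2k}/\det X_a$. ◻

The lemma already determines the worst-case length of an exact volume. The choice of denominators below follows Lawrence's projective image of a cube [20].

**Theorem 2** *For every fixed $d\ge2$, there are polytopes in $\mathbb{R}^d$, given by $O(n)$ halfspaces with short coefficients, whose volume in lowest terms has a denominator of $\Theta(n^{\lfloor d/2\rfloor}\log n)$ bits. This volume is also the maximum overlap of the polytope with itself.*

Proof. A triangulation writes the volume as a sum of $O(n^{\lfloor d/2\rfloor})$ short rationals, which gives the upper bound. For the lower bound we may assume that $d=2k$, by taking a product with $[0,1]$ when $d$ is odd.

Let $N=n^k$ and $Q=n^{k+7}$. Define the vector $g$ by $g\cdot p=\sum_in^{i-1}u_i/Q$. To each row of $X^\circ_{i,s}$, add $g$ multiplied by the inner product of that row with $(s,s^2,\dots,s,s^2)$. The entries change by $O(n^{k+1}/Q)$, so the resulting array $X$ is legal for large $n$.

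We have $X_a=X_a^\circ(\mathrm{Id}+p_ag^{\mathsf T})$, so $\det X_a=2^{-k}(1+g\cdot p_a)$. The numbers $\sum_in^{i-1}a_i$ are $N$ consecutive positive integers. Therefore
$$\mathcal{S}_n(X)=2^kQ\sum_{j=1}^N\frac1{Q'+j}$$
for an integer $Q'$ with $Q\le Q'\le2Q$.

A prime larger than $N$ divides at most one of the numbers $Q'+j$. So it has the same exponent in the reduced denominator of $\sum_j1/(Q'+j)$ as in $\binom{Q'+N}{N}$. This binomial coefficient is at least $n^{7N}$. Every prime power dividing it is at most $Q'+N$, so the $O(N/\log N)$ primes up to $N$ contribute only a factor $2^{O(N)}$.

The reduced denominator of $\delta^{2k}\mathcal{S}_n(X)$ thus has $\Omega(N\log n)$ bits. By Lemma 6, the same holds for one of the $2^{2k}$ volumes $\mathrm{vol}(K_J)$. ◻

Theorem 2 says nothing about the real RAM, where long numbers cost unit time. For that model, we first recover a volume from an optimal translation.

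**Lemma 7** VOLUME *in $\mathbb{R}^{d-1}$ reduces to one exact call to* TRANSLATION *in $\mathbb{R}^d$, using $O(n)$ further time and no root operations.*

Proof. Let $K$ be the input polytope and let $B=[-1,1]^{d-1}$. Using linear programming [21], translate and scale $K$ so that $0\in\mathrm{int}(K)$ and $K\subseteq B$. The gauge $\|w\|_K=\min\{s\ge0:w\in sK\}$ is a maximum of $n$ linear functions. Let $H\ge1$ be its maximum over the vertices of $B$. Define
$$P_1=B\times[0,H],\qquad P_2=\{(w,Z):w\in B,\ \|w\|_K\le Z\le H+1-\|w\|_\infty\}.$$
Let $A(s)$ be the $(d-1)$-volume of the section of $P_2$ at height $s$. The overlap at $(v,z)$ is at most $\varphi(z)=\int_z^{z+H}A(s)\,ds$, with equality for $v=0$. So the last coordinate of every optimal translation maximizes $\varphi$.

The function $\varphi$ is nondecreasing for $z\le0$ and nonincreasing for $z\ge1$. On $[0,1]$,
$$\varphi'(z)=(1-z)^{d-1}\mathrm{vol}(B)-z^{d-1}\mathrm{vol}(K).$$
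Hence $\varphi$ has a unique maximizer $z\in(0,1)$, and $\mathrm{vol}(K)=((1-z)/z)^{d-1}\mathrm{vol}(B)$. ◻

### 5.2 How the replay works

For Lemmas 8–10, assume that a root-bounded algorithm solves VOLUME exactly in $\mathbb{R}^{2k}$ in $O(n^\kappa)$ time, where $\kappa\ge1$. Passing from a branching computation to the straight-line program of a generic input is a standard step in algebraic complexity [7]. We use it to leave the set of legal arrays.

**Lemma 8** *Let $Y$ be a random real array whose distribution has a density. In $O(n^\kappa)$ time we can compute a list of $O(1)$ numbers that contains $\mathcal{S}_n(Y)$ with probability at least $1-1/(4k+4)$.*

Proof. Draw a legal array $X$ uniformly at random. Compute each $\mathrm{vol}(K_J)$, taking the majority of $O(1)$ runs, and combine the results by Lemma 6. With the stated probability the result is $\mathcal{S}_n(X)$. Record its trace, with the entries of $X$ as the inputs. The trace has length $O(n^\kappa)$ and contains $O(1)$ root operations.

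Evaluate the trace over $\mathbb{C}$ with $Y$ in place of $X$, keeping all constants and random reals. At each root operation, try every complex root. Abandon a branch if it divides by zero or asks for a root of the zero polynomial. There are $O(1)$ branches, and their real results form the list.

Suppose that the recorded result was $\mathcal{S}_n(X)$. Think of the random reals of the volume algorithm as an infinite sequence drawn in advance. Let $F$ be the field generated by this sequence and by the constants of the program. It is countable and independent of $X$ and $Y$. So, with probability one, the entries of $X$ are algebraically independent over $F$, and so are those of $Y$. There is then an isomorphism $\iota:F(X)\to F(Y)$ that fixes $F$ and sends $X$ to $Y$.

The numbers in the trace lie in a finite extension of $F(X)$. Since $\mathbb{C}$ is algebraically closed, $\iota$ extends to an embedding of this extension into $\mathbb{C}$. The embedding respects arithmetic, keeps nonzero numbers nonzero, and sends a root of a polynomial to a root of its image. Hence one branch of the evaluation computes the image under $\iota$ of every number in the trace. Its result is $\iota(\mathcal{S}_n(X))=\mathcal{S}_n(Y)$. ◻

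We cannot tell which entry of the list is correct. This does no harm, because we use the entries only to propose tuples, and a tuple can be checked in $O(1)$ time.

A *box* $\mathcal{B}$ of side $s$ consists of $k$ lists, each holding $s$ vectors $v_{i,1},\dots,v_{i,s}$ in $[-1,1]^k$. For $a\in[s]^k$, let $D_a=|\det(v_{1,a_1},\dots,v_{k,a_k})|$. Let $\min(\mathcal{B})$ be the smallest $D_a$. Define $\Lambda=6(10n^{k+1})^{8k^2n}$, which can be computed by repeated squaring.

**Lemma 9** *Given a box $\mathcal{B}$ of side $s\le n$ and a number $\theta>0$, we can find in $O(s^\kappa)$ time, with probability at least $1/2$, a tuple $a$ with $D_a\le\frac\Lambda3(\min(\mathcal{B})+\theta)$.*

Proof. Assume that $s\ge2$. Let $Y_{i,j}$ have the rows $(v_{i,j},0)$ and $(0,\mathbf{e}_i)$, where $\mathbf{e}_i$ is the $i$th unit vector of $\mathbb{R}^k$. Then $|\det Y_a|=D_a$. Perturb all entries independently and uniformly by at most a small constant times $\min(\theta,1)$. The new determinants $d_a$ satisfy $\big||d_a|-D_a\big|\le\theta$, and they are nonzero with probability one.

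Let $\beta=10s^{k+1}$, and draw independent uniform integers $\rho_{i,j}\in[8ks]$. Divide the first row of $Y_{i,j}$ by $\beta^{\rho_{i,j}}$. The value of $\mathcal{S}_s$ becomes $\sum_a\tau_a$, where
$$\tau_a=\beta^{\rho_{1,a_1}+\dots+\rho_{k,a_k}}/d_a.$$
For a fixed $i$, dividing the first row of each $Y_{i,j}$ further by $j$ gives the value $\sum_aa_i\tau_a$. Apply Lemma 8 to these $k+1$ arrays. With probability at least $3/4$, all the lists contain the correct values.

We show that one term dominates, by the isolation argument of Mulmuley, Vazirani, and Vazirani [23]. For a pair $(i,j)$, subtract the largest value of $\log_\beta|\tau_a|$ with $a_i\ne j$ from the largest value with $a_i=j$. The difference is $\rho_{i,j}$ plus a quantity that does not depend on $\rho_{i,j}$. So it lies in $(-1,1)$ with probability at most $2/(8ks)$.

With probability at least $3/4$, this happens for none of the $ks$ pairs. A tuple $a^*$ that maximizes $|\tau_a|$ then satisfies $|\tau_{a^*}|\ge\beta|\tau_a|$ for all $a\ne a^*$. Consequently, for each $i$,
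$$\left|\frac{\sum_aa_i\tau_a}{\sum_a\tau_a}-a_i^*\right|\le\frac{s^{k+1}/\beta}{1-s^k/\beta}<\frac12.$$

Try all $O(1)$ ways of choosing one entry from each list. Round each ratio, when it is defined, to an element of $[s]$ by comparisons. Return the proposed tuple with the smallest $D_a$. With probability at least $1/2$, the tuple $a^*$ is among those proposed. Its maximality gives $|d_{a^*}|\le\beta^{8k^2s}\min_a|d_a|$. Therefore
$$D_{a^*}\le\theta+\beta^{8k^2s}(\min(\mathcal{B})+\theta)\le\tfrac\Lambda3(\min(\mathcal{B})+\theta).\qquad◻$$

### 5.3 How SEARCH works

For real inputs we have no lower bound on the nonzero determinants, so we cannot choose $\theta$ in advance. We adapt Chan's randomized optimization technique [8] to the coarse guarantee of Lemma 9.

Let $b$ be a large constant, and let the initial box have side $n$, a power of $b$. Splitting each list of a box into $b$ equal parts gives its $b^k$ *children*. We maintain a global number $\gamma$, which is always $D_a$ for some known tuple $a$. It starts with an arbitrary tuple, and we stop as soon as $\gamma=0$. Figure 1 gives the procedure.

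> SEARCH($\mathcal{B}$)
>
> 1. If $\mathcal{B}$ has side 1, return.
> 2. For each child $\mathcal{B}'$ of $\mathcal{B}$, in random order:
>    - (a) Apply Lemma 9 to $\mathcal{B}'$ with $\theta=\gamma/\Lambda^2$, repeating it $\Theta(\log n)$ times. Let $a$ be the best tuple found.
>    - (b) If $D_a<\gamma/\Lambda$, set $\gamma:=D_a$ and call SEARCH($\mathcal{B}'$).

Figure 1: Pseudocode of SEARCH.

**Lemma 10** *Given a box $\mathcal{B}$ of side $n$, we can decide whether $\min(\mathcal{B})=0$ in $O(n^\kappa\log n)$ time. A positive answer is always correct.*

Proof. If $\min(\mathcal{B}')\le\gamma/\Lambda^2$, then Lemma 9 shows that step 2(a) finds a tuple with $D_a<\gamma/\Lambda$, except with probability $n^{-k-1}$. There are $O(n^k)$ boxes. We analyze an ideal run in which each such failure is repaired, at no cost, by supplying a minimizing tuple. The actual run agrees with it with probability $1-O(1/n)$.

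After a child $\mathcal{B}'$ has been handled, we have
$$\gamma\le\Lambda^2\min(\mathcal{B}').\tag{5}$$
If $\mathcal{B}'$ was not entered, this follows from the previous paragraph. If it was entered and has side 1, then $\gamma=\min(\mathcal{B}')$. Otherwise it follows by induction from (5) for the children of $\mathcal{B}'$, since $\gamma$ never increases. In particular, a zero determinant is found if one exists.

Call a child a *record* if its minimum is smaller than that of every earlier sibling. Suppose that a record with minimum $\mu$ has just been handled, so that $\gamma\le\Lambda^2\mu$. Until the next record, all siblings have minimum at least $\mu$. Entering one of them makes $\gamma<\Lambda\mu$. Entering a second would require a tuple with $D_a<\mu$, which is impossible. So the number of children entered is at most twice the number of records.

The order of the children is drawn after the parent is entered, and the expected number of records is at most $1+k\ln b$. The expected number of boxes entered at depth $j$ is therefore at most $(2+2k\ln b)^j$. The expected time is
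$$\sum_{j\ge0}(2+2k\ln b)^j\cdot O\big((n/b^j)^\kappa\log n\big)=O(n^\kappa\log n),$$
provided that $b>2+2k\ln b$. We stop with a negative answer if the time exceeds a large constant multiple of this bound. ◻

**Theorem 3** *Let $m\ge2$ and $\kappa\ge1$. Suppose that a root-bounded real-RAM algorithm with running time $O(n^\kappa)$ solves exactly*

- VOLUME *or* VALUE *in $\mathbb{R}^d$ for some $d\ge2m+2$, or*
- TRANSLATION *in $\mathbb{R}^d$ for some $d\ge2m+3$.*

*Then affine degeneracy of $n$ points in $\mathbb{R}^m$ can be tested by a randomized real-RAM algorithm in $O(n^\kappa\log n)$ time.*

Proof. Let $k=m+1$. By Lemma 7 and by taking products with a unit cube, we obtain a root-bounded $O(n^\kappa)$-time algorithm for VOLUME in $\mathbb{R}^{2k}$.

Map each input point $p$ to $(1,p)\in\mathbb{R}^k$, scale these vectors into $[-1,1]^k$, and put each of them into one of $k$ lists at random. If some $k$ points are affinely dependent, they go to different lists with probability $k!/k^k$. Discard the trial if a list is empty. Otherwise, repeat vectors within each list until all lists have the same length $O(n)$, a power of $b$. A zero determinant in this box comes from $k$ distinct input points on a hyperplane. Apply Lemma 10, and repeat the whole trial $O(1)$ times. ◻

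In particular, suppose that degeneracy testing in $\mathbb{R}^m$ needs $n^{m-o(1)}$ time in this model for every $m\ge2$. Then exact root-bounded algorithms need $n^{\lfloor d/2\rfloor-1-o(1)}$ time for VOLUME and VALUE when $d\ge6$, and $n^{\lfloor(d-3)/2\rfloor-o(1)}$ time for TRANSLATION when $d\ge7$.

## 6 Discussion

The two reductions have different scopes. Theorem 1 treats the algorithm as a black box and tolerates additive error, but it matches the upper bound only for $d=5$. Theorem 3 reaches the slope $d/2$, but it inspects the arithmetic of the algorithm. It does not cover approximation algorithms, or algorithms whose output depends on an unbounded number of root operations. Can the slope $d/2$ be reached by a black-box reduction from a comparably studied problem? Neither theorem gives an exponent above 1 for $d=4$. Finally, our instances use only translations. Under rigid motion the objective is no longer concave, and it is natural to ask how much larger the exponent must then be.
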